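\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb{R}}
\def\uu{\mathbf{u}}
\def\jj{\mathbf{j}}
\def\T{\mathrm{T}}
\def\GG{\mathcal{G}}

\begin{document}

\title[Stable cyclic reduction of linear complexity]{A stable cyclic reduction algorithm of linear complexity for separable positive definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{extended cyclic reduction, linear complexity, forward error analysis, backward stability, principal submatrix, Legendre--Galerkin method}
\subjclass[2020]{Primary 65F05, 65G50, 65N22, 65N35}

\begin{abstract}
The extended cyclic reduction algorithm solves a separable block-tridiagonal system with $N$ unknowns in $O(N\log N)$ operations. We remove the logarithm without giving up numerical stability. For Kronecker sums of a fixed number of arbitrary symmetric positive definite tridiagonal matrices, and for Legendre--Galerkin Poisson systems, we construct a direct method that takes $O(N)$ operations after a preprocessing phase of one-dimensional eigenvalue problems. The constant depends neither on the entries nor on the unit roundoff $\uu$. Let $\kappa$ be the condition number and $n$ the second largest side of the grid. If the preprocessing is backward stable and $n^3\kappa\uu$ is sufficiently small, the relative error in the energy norm is $O(n^3\kappa\uu)$. If $n^3\kappa\sqrt{\uu}$ is sufficiently small, one step of refinement in working precision gives backward error $O(\uu)$.
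\end{abstract}

\maketitle

\section{Introduction}

A separable elliptic equation on a rectangle leads to a block-tridiagonal system
\begin{equation}\label{eq:2d}
 (B\otimes I+I\otimes R)x=y
\end{equation}
with tridiagonal matrices $B$ and $R$. For constant coefficients it is solved by the fast Fourier transform or by cyclic reduction \cite{BGN}. For variable coefficients the standard direct method is Swarztrauber's extended cyclic reduction (ECR) algorithm \cite{Sw74}. It needs $O(N\log N)$ operations for $N$ unknowns, and its relatives in $d$ dimensions need $O(N\log^{d-1}N)$ \cite{RT}. The same counts hold for the Legendre--Galerkin discretization of the Poisson equation in two \cite{Shen95} and three \cite{DHM3} dimensions. Diao, Hu and Ma \cite{DHM} identified the matrix polynomials of the ECR algorithm with characteristic polynomials of principal submatrices of $-R$. They also bounded the rounding errors of the two operations from which a step is built.

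A product with the coefficient matrix costs only $O(N)$. It is therefore natural to ask whether a stable direct solver has to pay the logarithmic factor. The known ways of reducing it all give something up.
\begin{itemize}
\item The FACR algorithm \cite{Sw77} takes $O(N\log\log N)$ operations, but it relies on trigonometric eigenvectors.
\item Marching takes $O(N)$ operations and is exponentially unstable. On an $n\times n$ grid, marching over strips of width $k$ costs $O(N\log(n/k))$, with error growth exponential in $k$ \cite{BR,Bank}. For constant coefficients one may take $k\approx\log n$ and treat the remaining lines by the Fourier transform, which gives a linear count with polynomial growth. For general coefficients that transform is missing, and the growth in a single step can be arbitrarily large, since the step divides by an off-diagonal entry.
\item Multigrid and rank-structured nested dissection \cite{XCGL,GM} reach linear cost for suitable problems at a fixed tolerance, but the cost grows with the accuracy. The solvers based on rational approximation \cite{FT,KOP,MR} depend on the tolerance and also keep a logarithmic factor.
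\end{itemize}
We know of no published direct method for general coefficients that is both linear in cost and stable. This paper gives one.

Fix $d\ge2$, and let $R_s\in\RR^{n_s\times n_s}$, $1\le s\le d$, be symmetric positive definite tridiagonal matrices. Let
\[
 \phi(t_1,\dots,t_d)=\sum_{S\subseteq\{1,\dots,d\}}c_S\prod_{s\in S}t_s,\qquad c_S\ge0,
\]
be a polynomial that depends on each of its variables. We consider the system
\begin{equation}\label{eq:system}
 Ax=y,\qquad A=\phi(R_1,\dots,R_d):=\sum_S c_S\,R_1^{S}\otimes\cdots\otimes R_d^{S},
\end{equation}
where $R_s^S=R_s$ for $s\in S$ and $R_s^S=I$ otherwise. The choice $\phi=t_1+\dots+t_d$ gives Kronecker sums such as \eqref{eq:2d}. Other choices give the Legendre--Galerkin systems. Nothing is assumed about the signs or sizes of the off-diagonal entries. We order the directions so that $n_1\le\dots\le n_d$, and write
\[
 N=n_1\cdots n_d,\qquad n=n_{d-1},\qquad \kappa=\|A\|\,\|A^{-1}\|,\qquad \|w\|_A=(w^\T Aw)^{1/2},
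\]
where $\|\cdot\|$ is the Euclidean norm. The unit roundoff is $\uu$.

The main contributions are the following.
\begin{enumerate}[(i)]
\item A direct method, called alternating cyclic reduction (ACR), solves \eqref{eq:system} in $O(N)$ operations after preprocessing, with a constant that depends only on $d$ (Theorem \ref{thm:cost}). As in the ECR algorithm, the preprocessing consists of eigenvalue problems for principal submatrices of the one-dimensional factors.
\item If the preprocessing is backward stable and $\theta=C_1n^3\kappa\uu\le1$ for a certain constant $C_1$, the computed solution satisfies $\|\widehat x-x\|_A\le\theta\|x\|_A$ (Theorem \ref{thm:forward}). No extended precision is used.
\item If moreover $\theta\le\sqrt\uu$, one refinement step gives the exact solution of a system $(A+\Delta A)\widehat x=y$ with $\|\Delta A\|\le C\uu\|A\|$, where $C$ does not depend on $N$ or $\kappa$ (Theorem \ref{thm:backward}).
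\end{enumerate}
These are asymptotic results. The method uses Strassen's multiplication, its constant is large, and no practical gain at present problem sizes is claimed.

The key point is that the principal submatrices found in \cite{DHM} diagonalize the problem on every box of a dyadic subdivision, and that each of them is shared by many boxes. We therefore reduce in all directions in turn. This is the ordering of nested dissection \cite{George}; see \cite{ST} for a related reduction with constant coefficients. Each step then consists of partial solution problems, in which data and output lie on a few grid hyperplanes \cite{Banegas,BO,RT}. Their eigenvector transforms can be collected into matrix--matrix products, and what remains are Cauchy sums. A small polynomial saving in these two operations turns the sum over the steps into a convergent series, and such a saving can be had without truncation or exponential error growth.

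Section 2 recalls the ECR algorithm. Section 3 describes the ACR algorithm and counts its operations. Section 4 contains the error analysis and the application to special systems.

\section{Extended cyclic reduction}

Let $R$ be symmetric tridiagonal, of order one less than a power of two. For $r\ge0$ and an odd multiple $i$ of $2^r$, call
\[
 J=\{i-2^r+1,\dots,i+2^r-1\}
\]
a \emph{dyadic interval}, and let $R_J$ be the corresponding principal submatrix. If $r\ge1$, removing the midpoint $i$ leaves two dyadic intervals $J^-$ and $J^+$.

Regard the unknowns of \eqref{eq:2d} as lines, one for each index of $R$. Step $r$ of the ECR algorithm eliminates the lines whose index $i$ is an odd multiple of $2^r$. The other lines of the strip $J$ have been eliminated earlier. So the step amounts to a problem on this strip with data on the middle line, of whose solution only the first and last lines are passed on. The coefficients of the step are expressed through matrix polynomials $B_i^{(r)}$, and by \cite[Theorem 3.1]{DHM},
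\[
 B_i^{(r)}=(-1)^rf_J(B),\qquad f_J(t)=\det(tI+R_J).
\]
Each step halves the number of lines and doubles the degree of $f_J$. All steps thus cost about the same, which is the source of the logarithm.

We shall use the eigenvectors of $R_J$ as well as its eigenvalues. Write $R_J=Q_J\Lambda_JQ_J^\T$, with $Q_J=1$ if $|J|=1$, and put $W_J=\operatorname{diag}(Q_{J^-},1,Q_{J^+})$. Then
\begin{equation}\label{eq:arrow}
 H_J:=W_J^\T R_JW_J=
 \begin{bmatrix}\Lambda_{J^-}&z_-&0\\ z_-^\T&R(i,i)&z_+^\T\\0&z_+&\Lambda_{J^+}\end{bmatrix}.
\end{equation}
Here $z_-^\T$ is $R(i-1,i)$ times the last row of $Q_{J^-}$, and $z_+^\T$ is $R(i,i+1)$ times the first row of $Q_{J^+}$. The matrix $H_J$ is a permuted arrowhead matrix. Its spectral decomposition gives
\begin{equation}\label{eq:Q}
 H_J=U_J\Lambda_JU_J^\T,\qquad Q_J=W_JU_J.
\end{equation}
This is the divide-and-conquer recursion of Gu and Eisenstat \cite{GE}. We never multiply it out, so $Q_J$ is kept as a product of block-diagonal factors, one for each length $3,7,\dots,|J|$.

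\section{The alternating cyclic reduction algorithm}

Arithmetic operations and comparisons are counted. The constants in operation counts depend only on $d$, and the counts hold both in exact arithmetic and for $\uu\le1/10$.

We may assume that each $n_s+1$ is a power of two. Otherwise, append to $R_s$ uncoupled diagonal entries equal to $R_s(1,1)$, and pad $y$ with zeros. This at most doubles each $n_s$ and leaves the original system as a direct summand. It does not change $\kappa$, because the eigenvalues of $A$ are the values of the increasing function $\phi$ on the spectra of the $R_s$. For the same reason,
\begin{equation}\label{eq:norm}
 \|A\|=\phi(\|R_1\|,\dots,\|R_d\|).
\end{equation}

\subsection{Overview and implementation of the algorithm}

The unknowns are indexed by grid points $p=(p_1,\dots,p_d)$. The entry $A(p,p')$ vanishes unless $\|p-p'\|_\infty\le1$. A \emph{box} is a product $\Omega=J_1\times\dots\times J_d$ of dyadic intervals. Its principal submatrix is
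\[
 A_\Omega=\phi\big((R_1)_{J_1},\dots,(R_d)_{J_d}\big).
\]
A \emph{slice} of $\Omega$ normal to direction $s$ is a set $\{p\in\Omega:p_s=a\}$.

We build a tree of boxes whose root is the whole grid. If $n_d>n$, the root is called \emph{long}. Its \emph{separator} $\Gamma$ consists of the points with $p_d$ divisible by $n+1$, and its children are the boxes left when $\Gamma$ is removed. Every other box of the tree, including the root if $n_d=n$, is called \emph{regular}. Its separator $\Gamma$ is the middle slice normal to its first longest side, and its children are the two remaining halves. A single point is its own separator and has no children.

Boxes of equal depth have the same shape. We number the levels $r=1,\dots,L$ from the single points to the root. Let $k_r\le n$ be the longest side at level $r$, with $k_L=n$ for a long root. Each $k_r+1$ is a power of two, and each value occurs at most $d+1$ times.

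Let $J_s=\{a,\dots,b\}$. The slice $p_s=a$ is a \emph{face} of $\Omega$ if $a>1$, and the slice $p_s=b$ is a face if $b<n_s$. The two are counted separately even if $a=b$. Let $\partial\Omega$ be the set of grid points at $\ell_\infty$-distance one from $\Omega$. For $p\in\partial\Omega$, the first coordinate $p_s$ outside $J_s$ is $a-1$ or $b+1$, and we assign $p$ to the corresponding face $F$. This partitions $\partial\Omega$ into sets $\partial_F$, and $\partial_F$ is coupled to $\Omega$ only through $F$. Put
\[
 A_F=A(\partial_F,F),\qquad \GG_{FF'}=P_FA_\Omega^{-1}P_{F'}^\T,
\]
where each of $F,F'$ is a face or the separator, and $P_F$ is restriction to $F$.

The algorithm has three phases.
\begin{enumerate}
\item[(0)] Preprocessing phase. For each $R_s$ and each dyadic interval $J$ with $|J|\le n$, compute $\Lambda_J$, $U_J$ and the first, middle and last rows of $Q_J$ from \eqref{eq:arrow} and \eqref{eq:Q}. At the end, replace any computed eigenvalue that is not positive by $\uu R_s(1,1)$.
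\item[(1)] Reduction phase. Set $g=y$. For $r=1,\dots,L-1$, each box of level $r$ and each of its faces $F$, update
\begin{equation}\label{eq:red}
 g_{\partial_F}\leftarrow g_{\partial_F}-A_F\,\GG_{F\Gamma}\,g_\Gamma .
\end{equation}
\item[(2)] Back-substitution phase. For $r=L,\dots,1$ and each box of level $r$, compute
\begin{equation}\label{eq:back}
 x_\Gamma=\GG_{\Gamma\Gamma}\,g_\Gamma-\sum_F\GG_{\Gamma F}\,A_F^\T x_{\partial_F}.
\end{equation}
\end{enumerate}
This is block Gaussian elimination. Its exactness is also the case $\uu=0$ of Theorem \ref{thm:forward}. The implementation has four parts.

\medskip
\noindent\emph{1. Regular boxes.} Let $Q_\Omega=\bigotimes_sQ_{J_s}$. Let $\Phi$ be diagonal, with the values of $\phi$ on the eigenvalues as entries, so that $A_\Omega=Q_\Omega\Phi Q_\Omega^\T$. For the slice $F=\{p_s=a\}$, let $q_F^\T$ be row $a$ of $Q_{J_s}$, and put
\[
 Q_F=\bigotimes_{s'\ne s}Q_{J_{s'}},\qquad T_F=I\otimes\dots\otimes q_F^\T\otimes\dots\otimes I .
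\]
Then $P_FQ_\Omega=Q_FT_F$. Hence $w=\GG_{FF'}b$ is obtained in three stages:
\begin{equation}\label{eq:stages}
 \gamma=Q_{F'}^\T b,\qquad \gamma'=T_F\Phi^{-1}T_{F'}^\T\gamma,\qquad w=Q_F\gamma' .
\end{equation}
In \eqref{eq:red} the first stage is done once for all faces.

Let $\lambda_i$ be the eigenvalues in direction $s$, and let $\jj$ collect the eigenvalue indices of the other directions. The entries of $\Phi$ have the form
\begin{equation}\label{eq:alpha}
 \alpha_\jj\lambda_i+\alpha'_\jj=\alpha_\jj(\lambda_i+\mu_\jj),\qquad \alpha_\jj>0,\quad \mu_\jj=\alpha'_\jj/\alpha_\jj\ge0 .
\end{equation}
If $F'$ is also normal to $s$, the middle stage is
\begin{equation}\label{eq:par}
 \gamma'_\jj=\frac{\gamma_\jj}{\alpha_\jj}\sum_i\frac{q_F(i)\,q_{F'}(i)}{\lambda_i+\mu_\jj}.
\end{equation}
If $F'$ is normal to $s'\ne s$, write $\jj=(j,\jj')$, where $j$ is the index in direction $s'$. Then
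\begin{equation}\label{eq:perp}
 \gamma'_{j,\jj'}=\frac{q_{F'}(j)}{\alpha_{j,\jj'}}\sum_i\frac{q_F(i)\,\gamma_{i,\jj'}}{\lambda_i+\mu_{j,\jj'}}.
\end{equation}

\medskip
\noindent\emph{2. Transforms.} The first and last stages of \eqref{eq:stages} apply matrices $Q_J$ or $Q_J^\T$ to one-dimensional fibres, one direction after another. All boxes of a level are processed together, and fibres with the same direction and interval form one batch. On a level with longest side $k$, let $h$ be the largest power of two with
\begin{equation}\label{eq:h}
 h\le\min\{k^{1/3},\,n/k\}.
\end{equation}
A block $U_{J'}$ of order less than $h$ in a factor of $Q_J$ is applied in the conventional way. For a larger block, each nonzero vector on which it acts is scaled to maximum norm one. These vectors form the columns of a matrix. Both matrices are bordered with zeros and cut into $h\times h$ blocks, and the blocks are multiplied by Strassen's algorithm \cite{Strassen}. The scaling is then undone. One block product costs $O(h^{3-\beta})$, where
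\[
 \beta=3-\log_27>0 .
\]

\medskip
\noindent\emph{3. Cauchy sums.} Formulas \eqref{eq:par} and \eqref{eq:perp} require sums
\begin{equation}\label{eq:cauchy}
 S(\mu)=\sum_{i=1}^{\ell}\frac{v_i}{\lambda_i+\mu},\qquad \lambda_i>0,\quad \ell\le k,
\end{equation}
at a number of targets $\mu\ge0$. We write partial sums as quotients of polynomials, as in \cite{Ger}, and evaluate these by matrix multiplication, as in \cite{BM}. Near and far interactions are treated differently, as in the multipole method \cite{GR}, but nothing is truncated.

For $k<32$, sum directly. Otherwise let $H$ be the largest power of two with $H^5\le k$, and put $\nu=H^2-1$. Sort the $\lambda_i$ and divide them into consecutive groups of $\nu$ nodes, the last possibly smaller. For a group with extreme nodes $\lambda^-\le\lambda^+$, there are two identities:
\begin{align}
 \frac{v_i}{\lambda_i+\mu}&=\frac1{\lambda^-+\mu}\cdot\frac{v_i}{1+\sigma_it},
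 &\sigma_i&=\frac{\lambda_i-\lambda^-}{\nu(\lambda^+-\lambda^-)},
 &t&=\frac{\nu(\lambda^+-\lambda^-)}{\lambda^-+\mu},\label{eq:id1}\\
 \frac{v_i}{\lambda_i+\mu}&=\frac{v_i/\lambda_i}{1+\sigma_it},
 &\sigma_i&=\frac{\lambda^-}{\nu\lambda_i},
 &t&=\frac{\nu\mu}{\lambda^-}.\label{eq:id2}
\end{align}
In \eqref{eq:id1} we set $\sigma_i=0$ if $\lambda^+=\lambda^-$. In both identities $0\le\sigma_i\le1/\nu$, and $\sigma_i$ does not depend on $\mu$. With $c_i=v_i$ or $c_i=v_i/\lambda_i$, respectively,
\[
 \sum_{i\text{ in the group}}\frac{c_i}{1+\sigma_it}=\frac{\psi(t)}{\chi(t)} .
\]
The coefficients of $\psi$ and $\chi$ are computed once for each group and identity, starting from $(\psi,\chi)=(0,1)$, by
\begin{equation}\label{eq:rec}
 (\psi,\chi)\leftarrow\big((1+\sigma_it)\psi+c_i\chi,\ (1+\sigma_it)\chi\big).
\end{equation}

Call a group \emph{admissible} for $\mu$ if one of the two computed values of $t$ is at most one. An inadmissible group is summed directly. For an admissible group we use an identity with $t\le1$ and evaluate
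\begin{equation}\label{eq:eval}
 \psi(t)=\sum_{a=0}^{H-1}t^{Ha}\sum_{b=0}^{H-1}\psi_{Ha+b}\,t^b ,
\end{equation}
and likewise $\chi(t)$. The inner sums for $H$ targets form one product of $H\times H$ matrices, which is computed by Strassen's algorithm.

\medskip
\noindent\emph{4. A long root.} Here only $\GG_{\Gamma\Gamma}g_\Gamma$ is needed. Transform the cross-sections that make up $\Gamma$ to the eigenbases of $R_1,\dots,R_{d-1}$, with $h=1$. In the notation \eqref{eq:alpha} with $s=d$, the problem splits into tridiagonal systems with matrices $\alpha_\jj R_d+\alpha'_\jj I$. Solve them by Gaussian elimination, keep the entries on $\Gamma$, and transform back.

\subsection{Results on the operation count}

\begin{lemma}\label{lem:tcost}
Let $|J|=\ell\le k$ and $h^3\le k$. Applying $Q_J$ or $Q_J^\T$ to $m$ vectors costs $O\big(\ell k(m+h)h^{-\beta}\big)$ operations.
\end{lemma}

\begin{proof}
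A factor whose blocks have order $\ell'$ contains at most $\ell/\ell'$ of them. If $\ell'\ge h$, each block costs $O\big((\ell'/h)^2(m/h+1)h^{3-\beta}\big)$, so the factor costs $O\big(\ell\ell'(m+h)h^{-\beta}\big)$. The orders $\ell'$ sum to at most $2\ell\le 2k$. The factors with $\ell'<h$ cost $O(\ell hm)$ together, and $h\le kh^{-\beta}$.
\end{proof}

\begin{lemma}\label{lem:ccost}
Let $\delta=\beta/5$. The sum \eqref{eq:cauchy} is evaluated at $m$ targets in $O\big((k+m)k^{1-\delta}\big)$ operations.
\end{lemma}

\begin{proof}
Assume $k\ge32$. There are $O(k/H^2)$ groups. Sorting and \eqref{eq:rec} cost $O(k\log k+kH^2)$. For one group, the admissibility tests and the evaluations \eqref{eq:eval} cost $O\big((m/H+1)H^{3-\beta}\big)$. Over all groups this is $O\big(k(m+H)H^{-\beta}\big)$.

Suppose a group is inadmissible for $\mu$. Then both exact values of $t$ exceed $1/2$, and so
\[
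 \frac{\lambda^+}{\lambda^-}>1+\frac1{2\nu},\qquad \lambda^+>\frac{\mu}{2\nu},\qquad \lambda^-<2\nu\mu .
\]
On a logarithmic scale, $[\lambda^-,\lambda^+]$ thus has length at least $1/(3\nu)$ and meets the interval $(\mu/(2\nu),2\nu\mu)$, whose length is $2\log(2\nu)$. The intervals of different groups have disjoint interiors. Hence at most $2+6\nu\log(2\nu)$ groups are inadmissible for $\mu$, and direct summation costs $O(H^4\log H)$ per target. Since $H^5\le k<32H^5$, each of these costs is within the stated bound.
\end{proof}

\begin{theorem}\label{thm:cost}
The reduction and back-substitution phases take $O(N)$ operations, with a constant that depends only on $d$.
\end{theorem}

\begin{proof}
Consider a regular box with longest side $k$. A direction that has been cut was last cut either by a long root, which leaves length $n\ge k$, or as a longest side of an ancestor, which leaves length at least $(k-1)/2$. Directions $d-1$ and $d$ have length at least $n$ until they are cut. Therefore
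\begin{equation}\label{eq:shape}
 |J_s|\ge k/3
\end{equation}
for $s=d-1$, for $s=d$, and for every direction normal to a face or to the separator. It follows that $k/3\le|F|\le3|\Omega|/k$ when $F$ is a face or the separator.

Each box requires $O(1)$ products with matrices $\GG_{FF'}$. Formula \eqref{eq:par} is one Cauchy sum with $|F|$ targets. Formula \eqref{eq:perp} consists of at most $9|\Omega|/k^2$ Cauchy sums with at most $k$ targets each. By Lemma \ref{lem:ccost}, both cost $O(|\Omega|k^{-\delta})$. The products with $A_F$ cost $O(|\Omega|/k)$. The boxes of a level are disjoint, so this work totals $O(Nk^{-\delta})$ on the level.

The slices transformed on the level contain $O(N/k)$ entries in all. In direction $s$, the level uses at most $n_s/\ell$ different intervals $J$, of a common length $\ell\le k$. If $m_J$ is the size of the batch of $J$, then $\sum_J\ell m_J=O(N/k)$. By Lemma \ref{lem:tcost} the transforms cost
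\[
 O\big((N+n_skh)h^{-\beta}\big)=O(Nh^{-\beta}),
\]
because \eqref{eq:h} gives $n_skh\le n_dn\le N$. Also $h^{-\beta}=O\big(k^{-\beta/3}+(k/n)^\beta\big)$. Thus the regular levels together cost
\[
 O\Big(N\sum_r\big(k_r^{-\delta}+(k_r/n)^\beta\big)\Big)=O(N),
\]
since both sums are bounded by geometric series.

For a long root, $|\Gamma|\le N/n$ and the transforms cost $O(n)$ per entry. The tridiagonal systems have total order $N$. So this level also costs $O(N)$.
\end{proof}

\begin{remark}
The preprocessing does not depend on $y$ or $\phi$. The intervals it treats satisfy $\sum_J|J|^2=O(n\,n_d)=O(N)$. Its output therefore occupies $O(N)$ words, and it takes $O(N)$ operations apart from the arrowhead eigenproblems. The method of \cite{GE} solves such a problem of order $\ell$ in $O(\ell^2)$ operations if, as is customary, a bounded number of iterations is charged for each eigenvalue. Under this convention, which \cite{DHM} also uses for the zeros of $B_i^{(r)}$, the whole algorithm costs $O(N)$. Theorem \ref{thm:cost} does not rely on the convention.
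\end{remark}

\section{Forward error analysis of the alternating cyclic reduction algorithm}

The analysis is carried out under the following conditions.
\begin{enumerate}[(1)]
\item The data are floating-point numbers. Every operation has relative error at most $\uu$, and no overflow or underflow occurs.
\item The arrowhead eigensolver is backward stable. That is, for an input $\widehat H_J$ of order $\ell$ it returns a diagonal matrix $\Lambda_J$ and a matrix $\widehat U_J$ such that, for some orthogonal $U_J$,
\[
 \|\widehat U_J-U_J\|\le c_0\ell^3\uu,\qquad \|\widehat H_J-U_J\Lambda_JU_J^\T\|\le c_0\ell^3\uu\|\widehat H_J\| .
\]
\item The quantity $\theta=C_1n^3\kappa\uu$ is at most one, where $C_1$ is a sufficiently large constant depending only on $d$ and $c_0$.
\end{enumerate}
Condition (2) is the usual requirement on a symmetric eigensolver; see \cite{GE} for the arrowhead case. Below, $C$ denotes constants that depend only on $d$ and $c_0$, and not on $C_1$.

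From now on, $\Lambda_J$ holds the computed eigenvalues. The matrix $Q_J$ is the exactly orthogonal matrix that \eqref{eq:Q} builds from the $U_J$ of condition (2). The matrices $Q_\Omega$, $Q_F$, $T_F$ and $\Phi$ are defined from these.

\subsection{Forward error analysis of the basic operations}

\begin{lemma}\label{lem:pre}
Let $R=R_s$ and $|J|=\ell\le n$. The stored rows of $Q_J$ have errors of norm at most $C\ell^3\uu$, and
\[
 \|R_J-Q_J\Lambda_JQ_J^\T\|\le C\ell^3\uu\|R\| .
\]
\end{lemma}

The proof is given in Appendix A.

We also need the error bound for Strassen's algorithm, which is classical \cite[Chapter 23]{Higham} and easy to derive. For matrices $X,Y$ of order $h=2^j$, induction on $j$ shows that each computed entry of $XY$ is a signed sum of at most $12^j$ products of an entry of $X$ and an entry of $Y$. Each product is subject to at most $5j+1$ roundings. Hence the error in each entry is at most
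\begin{equation}\label{eq:strassen}
 Ch^4\uu\,\|X\|_{\max}\|Y\|_{\max}.
\end{equation}

\begin{lemma}\label{lem:terr}
Let $|J|\le k\le n$ and $h^3\le k$. For each vector $v$ of a batch, the computed product $Q_Jv$ or $Q_J^\T v$ has an error of norm at most $Ck^3\uu\|v\|$.
\end{lemma}

\begin{proof}
Consider a block $\widehat U_{J'}$ of order $\ell'\ge h$, acting on a vector $v'$. Its entries have modulus at most two, and all vectors of the batch have been scaled. By \eqref{eq:strassen} and the usual bound for summation, each entry of the result has error at most
\[
 C(\ell'h^3+\ell'^2)\uu\|v'\|_\infty\le C\ell'k\uu\|v'\|_\infty .
\]
The last bound also holds for a conventional product. Together with condition (2), this shows that the factor with blocks of order $\ell'$ is applied with relative error at most $C\ell'k^2\uu$ in norm. The exact factors are orthogonal, and the orders $\ell'$ sum to at most $2k$.
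\end{proof}

\begin{lemma}\label{lem:cerr}
For $k\le n$, the computed value of \eqref{eq:cauchy} satisfies
\[
 |\widehat S(\mu)-S(\mu)|\le Ck\uu\sum_i\frac{|v_i|}{\lambda_i+\mu}.
\]
\end{lemma}

\begin{proof}
Direct summation satisfies this bound, and adding up the groups contributes an error of the same form. It remains to treat one admissible group.

The only subtractions in \eqref{eq:id1} and \eqref{eq:id2} are between input numbers. So $c_i$, $\sigma_i$, $t$ and the prefactor have relative errors at most $C\uu$. As $\sigma_it\ge0$, this changes each term of the sum by a relative amount at most $C\uu$. We may therefore regard the computed values as exact. Then $0\le t\le1$ and $\prod_i(1+\sigma_i)\le3$.

Each coefficient produced by \eqref{eq:rec} is a sum of monomials in the $c_i$ and $\sigma_i$, and each monomial is subject to at most $3\nu$ roundings. Over all coefficients, the moduli of these monomials sum to at most $3$ for $\chi$, and to at most $3\|c\|_1$ for $\psi$. The powers of $t$ in \eqref{eq:eval} lie in $[0,1]$ and have relative errors at most $CH^2\uu$. By \eqref{eq:strassen}, each of the $H$ inner sums for $\psi$ has error at most $CH^4\uu\|c\|_1$, and the same holds for $\chi$ with $1$ in place of $\|c\|_1$. Consequently
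\[
 |\widehat\psi-\psi(t)|\le CH^5\uu\|c\|_1,\qquad |\widehat\chi-\chi(t)|\le CH^5\uu .
\]
Now $H^5\le k$, $\chi(t)\ge1$ and $|\psi(t)/\chi(t)|\le\|c\|_1$. The quotient thus has error at most $Ck\uu\|c\|_1$. Finally, $\|c\|_1\le2\sum_i|c_i|/(1+\sigma_it)$.
\end{proof}

\subsection{Forward error analysis on one box}

The next lemma separates three kinds of error: one in the matrix, one in the data and one in the output. This separation is what keeps the final bound linear in $\kappa$.

\begin{lemma}\label{lem:box}
Let $\Omega$ be a box of level $r$, and let $\eta=Ck_r^3\uu$ with a suitable $C$. There is a matrix $E$ with $\|E\|\le\eta\|A\|$ such that the computed product $\widehat w$ of $\GG_{FF'}$ and $b$ satisfies
\begin{equation}\label{eq:mixed}
 \widehat w=P_F\widetilde v+e,\qquad \widetilde v=(A_\Omega+E)^{-1}(P_{F'}^\T b+f),\qquad
 \|f\|\le\eta\|b\|,\quad \|e\|\le\eta\|\widetilde v\| .
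\end{equation}
For a regular box, $E$ is the same for all products, and $f$ is the same for all products that share the first stage of \eqref{eq:stages}. For a long root, the statement concerns the single product $\GG_{\Gamma\Gamma}g_\Gamma$.
\end{lemma}

\begin{proof}
Let $\Omega$ be regular, write $k=k_r$, and define $E$ by $A_\Omega+E=Q_\Omega\Phi Q_\Omega^\T$. This matrix is $\phi$ evaluated at the matrices $Q_{J_s}\Lambda_{J_s}Q_{J_s}^\T$. Lemma \ref{lem:pre}, the inequalities $c_S\ge0$ and \eqref{eq:norm} give
\[
 \|E\|\le\big((1+Ck^3\uu)^d-1\big)\|A\| .
\]

Let $\widehat\gamma$ be the computed result of the first stage, and let $\widehat T_{F'}$ be formed from the stored row $\widehat q_{F'}$. Define $f$ by
\[
 \widehat T_{F'}^\T\widehat\gamma=Q_\Omega^\T(P_{F'}^\T b+f).
\]
Then $f$ does not involve $F$, and $\|f\|\le Ck^3\uu\|b\|$ by Lemmas \ref{lem:pre} and \ref{lem:terr}. Put $\xi=\Phi^{-1}\widehat T_{F'}^\T\widehat\gamma$, so that $\widetilde v=Q_\Omega\xi$.

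Both \eqref{eq:par} and \eqref{eq:perp} evaluate $\sum_i\widehat q_F(i)\xi_{i,\jj}$. The numbers $\alpha_\jj$ and $\mu_\jj$ are computed without cancellation, so their errors change each term by a relative amount at most $C\uu$. By Lemma \ref{lem:cerr}, the error in entry $\jj$ is at most
\[
 Ck\uu\sum_i|\widehat q_F(i)|\,|\xi_{i,\jj}|\le Ck\uu\Big(\sum_i\xi_{i,\jj}^2\Big)^{1/2}.
\]
Summing squares and using Lemma \ref{lem:pre}, we obtain $\|\widehat\gamma'-T_F\xi\|\le Ck^3\uu\|\xi\|$. Since $Q_FT_F\xi=P_F\widetilde v$ and $\|T_F\|=1$, Lemma \ref{lem:terr} gives the bound on $e$.

For a long root, $f$ and $e$ are the errors of the two transforms. As above, the matrices $K_\jj=\alpha_\jj R_d+\alpha'_\jj I$ are the diagonal blocks of a matrix orthogonally similar to one within $Cn^3\uu\|A\|$ of $A$. Their spectra therefore lie in $[\|A\|/(2\kappa),2\|A\|]$. Up to factors $1+O(\uu)$, the computed pivots are the exact pivots of a symmetric matrix within $C\uu\|A\|$ of $K_\jj$, so they are positive. In this situation, forming $K_\jj$ and applying Gaussian elimination solves a system with matrix $K_\jj+\Delta_\jj$, where $|\Delta_\jj|\le C\uu|K_\jj|$ entrywise \cite[Theorem 3.2]{Higham90}. We include the $\Delta_\jj$ in $E$.
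\end{proof}

\subsection{Forward and backward errors of the complete algorithm}

All estimates are homogeneous in $A$, so we write the proofs for $\|A\|=1$. Then
\begin{equation}\label{eq:norms}
 \|w\|_A\le\|w\|\le\sqrt\kappa\,\|w\|_A,\qquad \|w\|\le\|w\|_{A^{-1}}\le\sqrt\kappa\,\|w\| .
\end{equation}
Vectors given on part of the grid are extended by zero.

Let $D_r$ be the union of the boxes of level $r$, and put $D_0=\emptyset$. Then $\Sigma_r=D_r\setminus D_{r-1}$ is the union of their separators. Distinct boxes of one level are not adjacent, so $A(D_r,D_r)$ is block diagonal with blocks $A_\Omega$. Let $G_r$ be its inverse, extended by zero, and put $\Pi_r=G_rA$. This is the $A$-orthogonal projector onto the vectors supported in $D_r$. Likewise, $I-AG_r$ is an orthogonal projector for the $A^{-1}$ inner product.

Each row and column of $A$ has at most $3^d$ nonzero entries, of modulus at most one. These entries are computed with relative error at most $C\uu$, since all terms of \eqref{eq:system} that contribute to one entry have the same sign. A grid point lies in $\partial\Omega$ for at most $3^d$ boxes of a level. Hence errors attached to the sets $\partial_F$ can be added in the sum of squares, at the expense of a constant.

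We use the following elementary fact. Let $M$ be a principal submatrix of $A$, let $\|E\|\le\eta\le1/(2\kappa)$, and put $v=M^{-1}b$ and $\widetilde v=(M+E)^{-1}(b+f)$. Then
\begin{equation}\label{eq:pert}
 \|\widetilde v\|\le2(\|v\|+\kappa\|f\|),\qquad
 \widetilde v=M^{-1}(b+f'),\quad \|f'\|\le2(\|f\|+\eta\|v\|).
\end{equation}
Indeed, $f'=f-E\widetilde v$ and $\|\widetilde v\|\le\|v\|+\kappa\|f\|+\frac12\|\widetilde v\|$.

Let $y_r$ be the computed array $g$ before step $r$ of the reduction, with its entries in $D_{r-1}$ replaced by zero. Thus $y_1=y$, the vector $y_L$ comes from the final array, and $y_{L+1}=0$. Let $g_r$ be the restriction of $y_r$ to $D_r$. It is supported in $\Sigma_r$, and later steps do not change these entries. With $\widehat x$ the computed solution, define
\[
 z_r=A^{-1}y_r,\qquad v_r=G_rg_r=\Pi_rz_r,\qquad w_r=(I-\Pi_{r-1})\widehat x .
\]
Then $z_1=x$, $w_1=\widehat x$ and $z_{L+1}=w_{L+1}=0$. From \eqref{eq:norms},
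\begin{equation}\label{eq:sizes}
 \|g_r\|\le\|y_r\|\le\|z_r\|_A,\qquad \|v_r\|\le\sqrt\kappa\,\|z_r\|_A .
\end{equation}
In the next two lemmas, $\eta$ is the quantity of Lemma \ref{lem:box}, and $\theta_r=Ck_r^3\kappa\uu$ with a suitable $C$. Condition (3) ensures that $\eta\kappa\le1/2$.

\begin{lemma}\label{lem:red}
In the reduction phase,
\[
 z_{r+1}=z_r-v_r+\rho_r,\qquad \|\rho_r\|_A\le\theta_r\|z_r\|_A .
\]
\end{lemma}

\begin{proof}
For $r=L$ we have $\rho_L=0$. Let $r<L$, and assemble the vectors $\widetilde v$ of Lemma \ref{lem:box} over the boxes of the level. Each box has a single such vector for all its faces. By \eqref{eq:pert} and \eqref{eq:sizes}, $\widetilde v=G_r(g_r+f')$, where $f'$ is supported in $D_r$ and
\[
 \|\widetilde v\|\le C\sqrt\kappa\,\|z_r\|_A,\qquad \|f'\|\le C\eta\sqrt\kappa\,\|z_r\|_A .
\]
Suppose first that \eqref{eq:red} were carried out exactly with the values $P_F\widetilde v$. Then $y_{r+1}$ would equal $y_r-A\widetilde v$ outside $D_r$ and zero inside. Since $y_r-A\widetilde v=-f'$ in $D_r$, this vector is
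\[
 y_r-A\widetilde v+f'=y_r-Av_r+(I-AG_r)f' .
\]
The output errors in \eqref{eq:mixed} and the roundings in \eqref{eq:red} add a vector $e'$ with
\[
 \|e'\|\le C\eta\|\widetilde v\|+C\uu\|y_r\|\le C\eta\sqrt\kappa\,\|z_r\|_A .
\]
Thus $A\rho_r=(I-AG_r)f'+e'$, and
\[
 \|\rho_r\|_A\le\|f'\|_{A^{-1}}+\|e'\|_{A^{-1}}\le C\eta\kappa\|z_r\|_A .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:back}
In the back-substitution phase,
\[
 w_r=v_r+w_{r+1}+\zeta_r,\qquad \|\zeta_r\|_A\le\theta_r\big(\|z_r\|_A+\|w_{r+1}\|_A\big).
\]
\end{lemma}

\begin{proof}
Put $Z=\|z_r\|_A+\|w_{r+1}\|_A$. Let $x'$ be the restriction of $\widehat x$ to the complement of $D_r$. Then $w_{r+1}=x'-\Pi_rx'$, and so $\|x'\|\le\|w_{r+1}\|\le\sqrt\kappa Z$. The vector $w=v_r+w_{r+1}$ equals $\widehat x$ outside $D_r$. Inside $D_r$ it equals
\[
 v^*=G_r(g_r-Ax'),\qquad \|v^*\|\le\|w\|\le\sqrt\kappa Z .
\]
An exact evaluation of \eqref{eq:back} would give the values of $v^*$ on $\Sigma_r$.

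Apply Lemma \ref{lem:box} to each term of \eqref{eq:back}, and call the resulting vectors $\widetilde v_\Gamma$ and $\widetilde v_F$. The rounding error in $A_F^\T x'_{\partial_F}$ is included in the data error of the term, which then has norm at most $C\eta\|x'_{\partial_F}\|$. Up to sign, the exact solution on $\Omega$ for this term is the $A$-orthogonal projection of $x'_{\partial_F}$ onto the vectors supported in $\Omega$. By \eqref{eq:norms}, its norm is at most $\sqrt\kappa\|x'_{\partial_F}\|$. Hence \eqref{eq:pert} gives
\[
 \|\widetilde v_F\|\le C\sqrt\kappa\,\|x'_{\partial_F}\|,\qquad
 \|\widetilde v_\Gamma\|\le C\big(\|P_\Omega v_r\|+\|g_\Gamma\|\big).
\]
Let $e$ collect the output errors and the roundings of the sum in \eqref{eq:back}, over all boxes. Then
\begin{equation}\label{eq:e}
 \|e\|\le C\eta\big(\sqrt\kappa\,\|x'\|+\|v_r\|+\|g_r\|\big)\le C\eta\kappa Z .
\end{equation}

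Let $\widetilde v$ be the sum of all the vectors $\widetilde v_\Gamma$ and $\widetilde v_F$, with their signs, so that $\widehat x=\widetilde v+e$ on $\Sigma_r$. All terms of one box have the same matrix error $E$. So $\widetilde v$ solves the system that defines $v^*$, with a matrix error of norm at most $\eta$ and a data error $f$ with
\[
 \|f\|\le C\eta(\|g_r\|+\|x'\|)\le C\eta\sqrt\kappa Z .
\]
By \eqref{eq:pert}, $\widetilde v-v^*=G_rf'$ with $\|f'\|\le C\eta\sqrt\kappa Z$. Therefore
\begin{equation}\label{eq:v}
 \|\widetilde v-v^*\|_A\le\|f'\|_{A^{-1}}\le C\eta\kappa Z .
\end{equation}

Outside $D_{r-1}$ we have $\widehat x-w=\widetilde v-v^*+e$. The projector $I-\Pi_{r-1}$ annihilates vectors supported in $D_{r-1}$. It fixes $w$, because $Aw=g_r=0$ on $D_{r-1}$. Hence
\[
 \zeta_r=w_r-w=(I-\Pi_{r-1})(\widetilde v-v^*+e),
\]
and \eqref{eq:e} and \eqref{eq:v} give the result.
\end{proof}

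\begin{theorem}\label{thm:forward}
Under conditions (1)--(3), the ACR algorithm computes a vector $\widehat x$ with
\[
 \|\widehat x-x\|_A\le\theta\,\|x\|_A,\qquad \theta=C_1n^3\kappa\uu .
\]
In particular, the algorithm is exact in exact arithmetic.
\end{theorem}

\begin{proof}
The $k_r$ grow geometrically, so $\Theta=\sum_r\theta_r\le Cn^3\kappa\uu$. Choose $C_1$ so that $12\Theta\le\theta\le1$. Since $z_r-v_r=(I-\Pi_r)z_r$, Lemma \ref{lem:red} gives $\|z_{r+1}\|_A\le(1+\theta_r)\|z_r\|_A$. Hence $\|z_r\|_A\le2\|x\|_A$ for all $r$.

Lemmas \ref{lem:red} and \ref{lem:back} give
\[
 w_r-z_r=w_{r+1}-z_{r+1}+\rho_r+\zeta_r .
\]
For $\epsilon_r=\|w_r-z_r\|_A$ it follows that
\[
 \epsilon_r\le(1+\theta_r)\epsilon_{r+1}+6\theta_r\|x\|_A,\qquad \epsilon_{L+1}=0 .
\]
Thus $\|\widehat x-x\|_A=\epsilon_1\le6\Theta e^{\Theta}\|x\|_A\le\theta\|x\|_A$.
\end{proof}

Refinement in working precision is known to improve the backward error \cite{JW}. Here a single step also removes the dependence on $n$.

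\begin{theorem}\label{thm:backward}
Assume conditions (1)--(3) and $\theta\le\sqrt\uu$. Let $x_1$ be the solution computed by the ACR algorithm. In working precision, form the residual $y-Ax_1$, solve for the correction by the same algorithm, and add it to $x_1$. After preprocessing this takes $O(N)$ operations in all, and the result $x_2$ satisfies
\[
 (A+\Delta A)x_2=y,\qquad \|\Delta A\|\le C\uu\|A\| .
\]
\end{theorem}

\begin{proof}
The operation count follows from Theorem \ref{thm:cost}. Let $\|A\|=1$ and $y\ne0$. The hypothesis gives $\kappa\le\uu^{-1/2}$, so $\theta\sqrt\kappa\le1$ and $\|x_1\|\le2\|x\|$. The computed residual is therefore $y-Ax_1+f$ with $\|f\|\le C\uu\|x\|$. For $C_1$ large enough, the exact correction $c=x-x_1+A^{-1}f$ satisfies
\[
 \|c\|_A\le\big(\theta+C\sqrt\kappa\,\uu\big)\|x\|\le2\theta\|x\| .
\]
By Theorem \ref{thm:forward}, the computed correction $\widehat c$ satisfies $\|\widehat c-c\|_A\le2\theta^2\|x\|\le2\uu\|x\|$. Hence
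\[
 \|y-A(x_1+\widehat c)\|=\|A(c-\widehat c)-f\|\le C\uu\|x\| .
\]
In particular, $\|x_1+\widehat c-x\|\le C\kappa\uu\|x\|\le\|x\|/4$. After the final rounded addition we have $\|x_2\|\ge\|x\|/2$ and $\|y-Ax_2\|\le C\uu\|x_2\|$. Take $\Delta A=(y-Ax_2)x_2^\T/\|x_2\|^2$.
\end{proof}

\subsection{The algorithm for special systems}

\begin{enumerate}[(1)]
\item \emph{Separable difference equations.} For $d=2$ and $\phi=t_1+t_2$, the theorems apply to \eqref{eq:2d} with arbitrary symmetric positive definite tridiagonal matrices $B$ and $R$. This includes all the systems analysed in \cite{DHM}, and the off-diagonal entries are now allowed to vanish. In the error bounds, $n$ is the smaller of the two orders.

\item \emph{Legendre--Galerkin systems.} Consider $\sigma w-\Delta w=f$ on $(-1,1)^d$, with $\sigma\ge0$ and zero boundary values. Following \cite{Shen94}, use in each direction the basis $(L_i-L_{i+2})/\sqrt{4i+6}$, $0\le i<n$, where $L_i$ is the Legendre polynomial. The one-dimensional stiffness matrix is then the identity. The mass matrix $M$ is positive definite, and it is tridiagonal once the even indices are listed before the odd ones. The Galerkin matrix is $\phi(M,\dots,M)$ with
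\[
 \phi=\sigma\prod_st_s+\sum_s\prod_{s'\ne s}t_{s'} .
\]
Given the load vector and the preprocessed data, the system is solved in $O(n^d)$ operations. This improves the counts $O(n^2\log n)$ of \cite{Shen95} and $O(n^3\log^2n)$ of \cite{DHM3}. The norm in Theorem \ref{thm:forward} is the energy norm $(\sigma\|w\|_{L^2}^2+\|\nabla w\|_{L^2}^2)^{1/2}$ of the corresponding polynomial.
\end{enumerate}

\appendix
\section{The proof of Lemma \ref{lem:pre}}

Consider first the data before any eigenvalue is replaced. For intervals of length $\ell$, let $\varepsilon_\ell$ be the largest error in a stored row, and let $\tau_\ell\|R\|$ be the largest value of $\|R_J-Q_J\Lambda_JQ_J^\T\|$. Then $\varepsilon_1=\tau_1=0$. Put $\ell'=(\ell-1)/2$, and assume inductively that $\varepsilon_{\ell'},\tau_{\ell'}\le1$.

The middle row of $Q_J$ is a row of $U_J$. The first and last rows are obtained by multiplying a stored row for $J^-$ or $J^+$, padded with zeros, by $\widehat U_J$. Condition (2) and the usual bound for a matrix--vector product give
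\[
 \varepsilon_\ell\le\varepsilon_{\ell'}+C\ell^3\uu .
\]

Let $\widehat H_J$ be the computed arrowhead matrix. The difference $W_J^\T R_JW_J-\widehat H_J$ has two parts. Its block-diagonal part has norm at most $\tau_{\ell'}\|R\|$. The rest lies in the middle row and column and has norm at most $C(\varepsilon_{\ell'}+\uu)\|R\|$. In particular $\|\widehat H_J\|\le C\|R\|$, and condition (2) gives
\[
 \tau_\ell\le\tau_{\ell'}+C\varepsilon_{\ell'}+C\ell^3\uu .
\]
Summing these recurrences over $\ell=3,7,15,\dots$ yields $\varepsilon_\ell,\tau_\ell\le C\ell^3\uu$. By condition (3) both are at most one, which closes the induction.

Finally, $R_J$ is positive definite, so a computed eigenvalue that is not positive is at least $-\tau_\ell\|R\|$. Replacing it by $\uu R(1,1)$ changes $\Lambda_J$ by at most $(\tau_\ell+\uu)\|R\|$ in norm. \qed

\end{document}
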